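\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\net}{\operatorname{net}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{On $\eps$-nets and discrepancy of halfplanes\\ with respect to convex sets with few common tangents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite family of compact convex sets in the plane defines a hypergraph: every halfplane contributes, as a hyperedge, the subfamily of sets that it contains. Grelier, Ilchi, Miltzow and Smorodinsky showed that its VC-dimension is at most $3$ for disjoint sets, at most $5$ for segments, and unbounded in general. We study the range between these extremes, where any two sets have at most $s$ common supporting halfplanes. For even $s\ge4$ we determine the worst-case size of $\eps$-nets, including the leading constant. As $\eps\to0$, uniformly in $s$, it equals $(1+o(1))\,\eps^{-1}\ln(\lambda_s(N)/N)$, where $N=\lceil1/\eps\rceil$ and $\lambda_s$ is the Davenport--Schinzel function. For fixed $s=2t+2$ this is $\bigl(\frac{\ln2}{t!}+o(1)\bigr)\eps^{-1}\alpha(1/\eps)^t$, with $\alpha$ the inverse Ackermann function. This lower bound is attained by smooth convex bodies. For $s=2k$ we also determine the worst-case discrepancy and size of $\eps$-approximations up to absolute constants, and here polygons with at most $k$ vertices are extremal. The discrepancy of $n\ge k$ sets is $\Theta((kn)^{1/4})$. For small $\eps$, approximations have size $\Theta(k^{1/3}\eps^{-4/3})$ when $k\le\eps^{-2}$, and $\Theta(\eps^{-2}\ln(ek\eps^2))$ otherwise.
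\end{abstract}

\section{Introduction}

A hypergraph of small VC-dimension can be represented by a small sample of its vertices. This principle underlies many algorithms for geometric covering and range counting. For a specific geometric hypergraph, however, the VC-dimension rarely tells us how small the sample can be.

Grelier, Ilchi, Miltzow and Smorodinsky~\cite{GIMS} introduced hypergraphs whose vertices are convex sets and whose hyperedges are cut out by containment in halfplanes. They proved that the VC-dimension is $3$ for pairwise disjoint sets, $5$ for segments, and unbounded for arbitrary convex sets. From these bounds they derived small $\eps$-nets and $\eps$-approximations, and they asked about other restricted classes, such as polygons with $k$ vertices. Their argument for segments counts the common tangents of pairs. We take the number of common tangents as a parameter, and we determine how far the sampling bounds can be improved for each of its even values.

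\paragraph*{Preliminaries and Previous Work}
All convex sets are nonempty, compact and planar, all families are finite, and all halfplanes are closed. A halfplane $h$ \emph{realizes} the subfamily $\{C\in\C: C\subseteq h\}$ of a family $\C$. It \emph{supports} $C$ if it contains $C$ and its boundary meets $C$.

\begin{definition}
A family of convex sets is \emph{$s$-tangent} if, for any two of its members, at most $s$ halfplanes support both.
\end{definition}

Pairwise disjoint sets are $2$-tangent. Segments in general position are $4$-tangent, and polygons with at most $k$ vertices in general position are $2k$-tangent (Lemma~\ref{lem:examples}). Kincses~\cite{Kin} used the same kind of parameter in the study of convex geometries.

\begin{definition}
Let $\C$ be a family of $n$ convex sets. A subfamily $A$ is an \emph{$\eps$-net} if it meets every realized subfamily of size at least $\eps n$. It is an \emph{$\eps$-approximation} if $\bigl||A\cap S|/|A|-|S|/n\bigr|\le\eps$ for every realized $S$. The \emph{discrepancy} of $\C$ is $\min_\chi\max_S|\chi(S)|$, where $\chi$ ranges over the maps $\C\to\{-1,1\}$ and $S$ over the realized subfamilies.
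\end{definition}

Here and below $y(S)=\sum_{a\in S}y(a)$. We write $\net_s(\eps)$ for the least integer such that every $s$-tangent family has an $\eps$-net of at most that size.

\paragraph*{$\eps$-nets and Davenport--Schinzel sequences}
Hypergraphs of bounded VC-dimension have $\eps$-nets of size $O(\eps^{-1}\log\eps^{-1})$~\cite{HW}. This is tight for abstract hypergraphs~\cite{KPW} and for some geometric ones~\cite{PT}; for points and lines see~\cite{Alon,HS}. If the hypergraph has shallow-cell complexity $\varphi$, the bound drops to $O(\eps^{-1}\log\varphi(1/\eps))$~\cite{AES,Var,CGKS,MDG}. Kupavskii, Mustafa and Pach~\cite{KMP} constructed abstract hypergraphs that attain this bound, under a mild condition on $\varphi$.

For $s$-tangent families, $\varphi$ is controlled by Davenport--Schinzel sequences. Let $\lambda_s(n)$ be the maximum length of a word on $n$ symbols that has no two equal adjacent letters and no alternating subsequence $abab\dots$ of length $s+2$. Clearly $\lambda_s(n)\le s\binom n2+1$, and $\lambda_2(n)=2n-1$. We use two deeper facts. By Agarwal, Sharir and Shor~\cite{ASS} and Nivasch~\cite{Niv}, for fixed $t\ge1$,
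\begin{equation}\label{eq:ds}
\lambda_{2t+2}(n)=n\cdot2^{\alpha(n)^t/t!\,\pm\, O(\alpha(n)^{t-1})},
\end{equation}
where $\alpha$ is the inverse Ackermann function. By Wellman and Pettie~\cite{WP}, for each integer $b\ge1$ there are constants $c_b,C_b>0$ such that
\begin{equation}\label{eq:wp}
\lambda_s(n)\ge c_b\,sn^2\qquad\text{whenever } n\ge2\text{ and } s\ge C_bn^{1/b}.
\end{equation}
For fixed $s=2t+2$, the results above give $\net_s(\eps)=O(\eps^{-1}\alpha(1/\eps)^t)$. We know of no earlier superlinear lower bound on $\net_s(\eps)$ for a fixed $s$.

\paragraph*{Approximations and discrepancy}
A hypergraph of VC-dimension $d$ has an $\eps$-approximation of size $O(d/\eps^2)$~\cite{LLS}. This is the bound used in~\cite{GIMS}. If the shatter function is quadratic, the discrepancy is $O(n^{1/4})$, and approximations of size $O(\eps^{-4/3})$ exist~\cite{MWW,Mat95}. Alexander~\cite{Ale} proved the matching discrepancy bound for points and halfplanes; see also~\cite{CMS}. These results settle the order of magnitude for fixed $s$. What we add for these two quantities is the dependence on $s$.

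\paragraph*{Results}
Throughout the paper we put
\[
N=\lceil1/\eps\rceil,\qquad \Lambda_s=\lambda_s(N)/N .
\]

\begin{theorem}\label{thm:nets}
As $\eps\to0$, we have $\net_s(\eps)=(1+o(1))\,\eps^{-1}\ln\Lambda_s$, where the $o(1)$ term is uniform over all even $s\ge4$.
\end{theorem}

\begin{theorem}\label{thm:fixed}
Fix $t\ge1$ and write $\alpha=\alpha(1/\eps)$. As $\eps\to0$,
\[
\net_{2t+2}(\eps)=\frac1\eps\left(\frac{\ln2}{t!}\,\alpha^t\pm O\bigl(\alpha^{t-1}+\log\alpha\bigr)\right).
\]
\end{theorem}

Thus nets of size $O(1/\eps)$ exist for two common tangents (Lemma~\ref{lem:netupper}) but not for four, and each further pair of tangents costs another factor of order $\alpha$. At the other end of the range, if $s\ge\eps^{-c}$ for a fixed $c>0$, then Theorem~\ref{thm:nets} and~\eqref{eq:wp} give $(1+o(1))\eps^{-1}\ln(s/\eps)$. The lower bounds in these two theorems use smooth bodies close to a disk. We do not claim them for polygons with $s/2$ vertices.

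The next two theorems do apply to polygons. Define
\[
\Delta(n,k)=\begin{cases}(kn)^{1/4}&\text{if }k\le n,\\ \sqrt{n\ln(ek/n)}&\text{if }k\ge n,\end{cases}
\qquad
a(k,\eps)=\begin{cases}k^{1/3}\eps^{-4/3}&\text{if }k\le\eps^{-2},\\ \eps^{-2}\ln(ek\eps^2)&\text{if }k\ge\eps^{-2}.\end{cases}
\]

\begin{theorem}\label{thm:disc}
For all $n,k\ge1$, the maximum discrepancy of a $2k$-tangent family of $n$ convex sets is $\Theta(\min\{n,\Delta(n,k)\})$, with absolute constants. The same holds for families of $n$ convex polygons with at most $k$ vertices each.
\end{theorem}

\begin{theorem}\label{thm:approx}
There is an absolute $\eps_0>0$ such that, for all $k\ge1$ and $0<\eps\le\eps_0$, the worst-case size of a smallest $\eps$-approximation of a $2k$-tangent family is $\Theta(a(k,\eps))$, with absolute constants. The same holds for families of convex polygons with at most $k$ vertices each.
\end{theorem}

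\paragraph*{Algorithmic Applications}
The two applications in~\cite{GIMS} are hitting halfplanes and approximate range counting. Our lower bounds limit both.

In the first problem we are given halfplanes and convex sets, and we seek a smallest subfamily such that every given halfplane contains one of its members. The linear relaxation assigns nonnegative weights to the sets and requires weight at least $1$ inside each halfplane.

\begin{corollary}
For every even $s\ge4$, there are $s$-tangent instances whose fractional optimum is at most $1/\eps$ and whose integral optimum is at least $(1-o(1))\eps^{-1}\ln\Lambda_s$, as $\eps\to0$. In particular, the integrality gap is unbounded already for $s=4$.
\end{corollary}

\begin{proof}
Take an extremal family for Theorem~\ref{thm:nets}, say with $n$ members, and one halfplane for each realized subfamily of size at least $\eps n$. The integral solutions are the $\eps$-nets, and the constant weight $1/(\eps n)$ is feasible.
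\end{proof}

In the second problem we store a sample and use it to estimate the fraction of sets inside a query halfplane. Theorem~\ref{thm:approx} gives the optimal sample size. Its proof shows that the lower bound persists if the sample may carry arbitrary real weights that sum to $1$.

\paragraph*{Structure}
Section~\ref{sec:sweep} translates between convex sets and sequences of linear orders. Sections~\ref{sec:small} and~\ref{sec:large} contain the upper and lower bounds of Theorems~\ref{thm:nets} and~\ref{thm:fixed}. Sections~\ref{sec:colour} and~\ref{sec:polygons} contain the upper and lower bounds of Theorems~\ref{thm:disc} and~\ref{thm:approx}.

\section{Common tangents and sweeps}\label{sec:sweep}

Let $h_C(u)=\max_{p\in C}\langle p,u\rangle$ be the support function of $C$. For a unit vector $u$, the halfplane $\{p:\langle p,u\rangle\le z\}$ contains $C$ exactly when $h_C(u)\le z$. Hence the halfplanes that support both $A$ and $B$ correspond to the unit vectors with $h_A(u)=h_B(u)$. We call these directions \emph{ties}.

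\begin{lemma}\label{lem:examples}
Pairwise disjoint convex sets form a $2$-tangent family. Convex polygons with at most $k$ vertices each form a $2k$-tangent family if all vertices are distinct and no three are collinear. Every family of convex polygons with at most $k$ vertices each can be perturbed into this position so that every realized subfamily remains realized.
\end{lemma}

\begin{proof}
Let $A$ and $B$ be disjoint. Choose coordinates so that $A$ lies strictly to the left and $B$ strictly to the right of the vertical axis. The horizontal directions are not ties. For each sign, $h_B(x,\pm1)-h_A(x,\pm1)$ is strictly increasing in $x$. So there are at most two ties.

A halfplane that supports two polygons in general position supports their joint convex hull along an edge. This hull has at most $2k$ vertices, so there are at most $2k$ such halfplanes.

Finally, a realizing halfplane can be enlarged slightly so that the sets it contains lie in its interior, while every other set still has a point outside. It then realizes the same subfamily after any small perturbation. Only finitely many subfamilies need to be preserved.
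\end{proof}

In particular, our upper bounds for $2k$-tangent families hold for all families of convex polygons with at most $k$ vertices.

A \emph{sweep} is a sequence of linear orders on $\C$ in which consecutive orders differ by a swap of two adjacent elements. The \emph{$j$-prefix} of an order is the set of its first $j$ elements. A swap has \emph{level} $j$ if it exchanges positions $j$ and $j+1$. Such a swap replaces one element of the $j$-prefix and changes no other prefix. We write $T_j$ for the number of swaps of level $j$.

\begin{lemma}\label{lem:sweep}
Every $s$-tangent family has a sweep in which each pair is swapped at most $s$ times, and in which every realized subfamily occurs as a prefix.
\end{lemma}

\begin{proof}
The finitely many ties cut the circle of directions into arcs. On each open arc, the values $h_C(u)$ order the family in a fixed way. List these orders as $u$ goes once around the circle. Connect consecutive orders by adjacent swaps, exchanging each inverted pair once. A pair can be inverted only at one of its own ties, so it is swapped at most $s$ times. A realizing halfplane can be enlarged slightly and then rotated slightly, so that its normal is not a tie and it realizes the same subfamily. This subfamily is therefore a prefix.
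\end{proof}

We also need a converse. A sequence of sets $E_1,\dots,E_F$ has \emph{order $s$} if there are no distinct elements $a,b$ and indices $g_1<\dots<g_{s+2}$ with $a\in E_{g_1}$, $b\in E_{g_2}$, $a\in E_{g_3}$, and so on. This property is preserved when the sets are replaced by subsets. Passing from few alternations to curves with few crossings is a familiar idea; see for instance Ackerman, Keszegh and P\'alv\"olgyi~\cite{AKP}.

\begin{lemma}\label{lem:realize}
Let $s$ be even, and let $E_1,\dots,E_F\subseteq V$ be a sequence of order $s$. There is an $s$-tangent family $(C_a)_{a\in V}$ of smooth convex bodies, arbitrarily close to the unit disk, in which every $\{C_a:a\in E_g\}$ is realized.
\end{lemma}

\begin{proof}
Take indices modulo $F$. For each $g$ we order $V$ lexicographically: $a$ precedes $b$ if the first set among $E_g,E_{g+1},\dots,E_{g+F-1}$ that contains exactly one of them contains $a$. If there is no such set, we use a fixed order of $V$. Let $\pi_g(a)$ be the position of $a$. Note that $E_g$ is a prefix of this order.

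Fix $a\ne b$. Scan $E_1,\dots,E_F$, and whenever a set contains exactly one of $a,b$, write that element down. The resulting word changes letter at most $s$ times. Read cyclically, it changes letter at most $s+1$ times. The cyclic count is even, so it is at most $s$. The relative order of $a$ and $b$ in $\pi_g$ is given by the next letter of the cyclic word. Hence it differs between $\pi_g$ and $\pi_{g+1}$ for at most $s$ values of $g$.

Let $\psi(x)=10x^3-15x^4+6x^5$. It increases strictly from $0$ to $1$ on $[0,1]$, and its first two derivatives vanish at both ends. Define a $2\pi$-periodic $C^2$ function $f_a$ by
\[
f_a\bigl(2\pi(g+x)/F\bigr)=(1-\psi(x))\,\pi_g(a)+\psi(x)\,\pi_{g+1}(a),\qquad 0\le x\le1 .
\]
On this interval $f_a-f_b$ has one zero if the order of $a,b$ changes, and no zero otherwise. For small $\delta>0$ the function $h_a=1+\delta f_a$ satisfies $h_a+h_a''>0$. It is therefore the support function, in the angular variable, of a smooth convex body $C_a$~\cite[Section~2.5]{Sch}. These bodies are $s$-tangent. The halfplane with normal angle $2\pi g/F$ and offset $1+\delta(|E_g|+\frac12)$ realizes $E_g$.
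\end{proof}

\section{Small nets}\label{sec:small}

We prove an upper bound with leading constant $1$. The proof combines the sampling argument of Clarkson and Shor~\cite{CS} with the simplification of a level, as in~\cite{EW,Mat90}.

\begin{lemma}\label{lem:netupper}
For all $s\ge2$ and $0<\eps\le1/4$,
\[
\net_s(\eps)\le\eps^{-1}\bigl(\ln\Lambda_s+2\ln(4+\ln\Lambda_s)+O(1)\bigr),
\]
where the $O(1)$ term is absolute.
\end{lemma}

\begin{proof}
Let $\C$ be an $s$-tangent family of size $n$. If $n<4N$, take the whole family. Otherwise fix a sweep from Lemma~\ref{lem:sweep} and put $\ell=\lceil\eps n\rceil$.

We first count the swaps of level at most $\ell$. Choose a uniformly random subfamily of size $N$, and follow its first element through the sweep. The word of successive first elements has no alternation of length $s+2$, so it has length at most $\lambda_s(N)$. A swap of level $j\le\ell$ changes the first element if both swapped sets are chosen and their $j-1$ predecessors are not. This has probability
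\[
\frac{N(N-1)}{n(n-1)}\prod_{i=0}^{j-2}\Bigl(1-\frac{N-2}{n-2-i}\Bigr)\ \ge\ \frac{N^2}{2n^2}\Bigl(1-\frac{2N}n\Bigr)^{\eps n}\ \ge\ \frac{N^2}{2e^5n^2}.
\]
Here we used $n-j\ge n/2$, $2N/n\le1/2$ and $\eps N\le5/4$. Consequently $\sum_{j\le\ell}T_j\le2e^5\Lambda_s\eps n^2$.

Let $\gamma=1/(4+\ln\Lambda_s)$ and $r=\lceil\gamma\ell\rceil$. Some level $j$ with $\ell-r<j\le\ell$ has $T_j\le2e^5\Lambda_s\eps n^2/r$. Cut the sequence of its $T_j+1$ successive $j$-prefixes into runs of length $r$, the last one possibly shorter. Call the intersection of the prefixes in a run a \emph{core}. Every core has at least
\[
j-(r-1)\ge\ell-2(r-1)\ge(1-2\gamma)\eps n
\]
elements. The number of cores is at most $T_j/r+1\le M$, where $M=3e^5\Lambda_s/(\gamma^2\eps)$. Every realized subfamily of size at least $\eps n$ contains a $j$-prefix, and hence a core.

Draw $\bigl\lceil\ln(M\eps)/((1-2\gamma)\eps)\bigr\rceil$ independent uniform elements of $\C$. The expected number of cores that they miss is at most $1/\eps$. Adding one element from each missed core gives an $\eps$-net. Since $1/(1-2\gamma)\le1+4\gamma$ and $\gamma\ln(M\eps)=O(1)$, its expected size is as claimed.
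\end{proof}

\section{Convex bodies that need large nets}\label{sec:large}

The plan is to cut a long Davenport--Schinzel word into blocks and to choose a random hyperedge inside each block. To obtain the right leading constant, the blocks must be much larger than the hyperedges, and they must be spread almost evenly over the vertices.

\begin{lemma}\label{lem:netlower}
There is an absolute constant $G_0$ with the following property. Let $0<\eps\le1/4$, let $\sigma,q$ be positive integers, and let $s\ge(2q-1)\sigma$ be even. Put $G=q\Lambda_\sigma/\sigma$ and $r=\lceil\ln^2G\rceil$. If $G\ge G_0$ and $\lambda_\sigma(N)\ge\sigma r^4$, then
\[
\net_s(\eps)\ge\eps^{-1}(\ln G-5\ln r-5).
\]
\end{lemma}

We isolate the random step first. A \emph{transversal} of a collection of sets is a set that meets all of them.

\begin{lemma}\label{lem:random}
Let $B_1,\dots,B_F$ be $K$-element subsets of a set $V$ with $|V|\le n$, and suppose that no element lies in more than $D$ of them. Let $r,\nu$ be positive integers and put $x=\lceil\nu D/F\rceil$. Suppose that $x<K-r$ and
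\[
F\Bigl(1-\frac{x}{K-r}\Bigr)^r\ge n .
\]
Then there are $r$-element sets $E_g\subseteq B_g$ that have no transversal of size at most $\nu$.
\end{lemma}

\begin{proof}
Choose the sets $E_g$ uniformly and independently. Fix $A\subseteq V$ with $|A|\le\nu$. The probability that $E_g$ avoids $A$ is $\phi(|A\cap B_g|)$, where $\phi(z)=\binom{K-z}{r}/\binom Kr$. The sequence $\phi(0),\dots,\phi(K)$ is nonincreasing and convex. The mean of the numbers $|A\cap B_g|$ is at most $x$. By Jensen's inequality,
\[
\sum_g\phi(|A\cap B_g|)\ge F\phi(x)=F\prod_{i=0}^{r-1}\Bigl(1-\frac x{K-i}\Bigr)\ge n .
\]
So $A$ is a transversal with probability at most $e^{-n}$. There are at most $2^n$ choices of $A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:netlower}]
Put $K=r^2$ and $n=\lfloor r/\eps\rfloor$.

\emph{Step 1: blocks.} Take a word on $N$ symbols that attains $\lambda_\sigma(N)$. Cut it greedily, from left to right, into maximal intervals with at most $K$ distinct symbols. Each interval has length at most $\sigma\binom K2+1\le\sigma K^2/2$, and each interval except the last has exactly $K$ distinct symbols. Discard the last one. Since $\lambda_\sigma(N)\ge\sigma K^2$, at least $\lambda_\sigma(N)/(\sigma K^2)$ intervals remain.

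Replace each remaining interval by $q$ consecutive copies of itself, and consider the restriction of the word to two symbols. An interval with $c\ge1$ changes of letter now contributes at most $qc+q-1\le(2q-1)c$ changes. An interval without changes contributes none, and the changes between different original intervals are unaffected. So there are at most $(2q-1)\sigma\le s$ changes in total. The symbol sets of the copies therefore form a sequence $B_1,\dots,B_F$ of order $s$. Each has $K$ elements, and
\[
F\ge NG/r^4\ge nG/r^5 .
\]

\emph{Step 2: balancing.} We split frequent symbols, as in~\cite[Lemma~4.1]{Niv}. Note that $n-N\ge(r-2)/\eps$, and let $D=\lceil KF/(n-N)\rceil$. For each symbol, divide the blocks containing it into consecutive groups of $D$, the last group possibly smaller. Give the symbol a new name in each group. Two names of the same symbol do not interleave, and two names of different symbols alternate no more often than those symbols did. So the sequence still has order $s$. The new symbol set $V$ satisfies $|V|\le N+KF/D\le n$, and every symbol lies in at most $D$ blocks.

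\emph{Step 3: hyperedges.} Let $\tau=\ln(G/r^5)-5$ and $\nu=\lfloor\tau/\eps\rfloor$. For $G_0$ large we have $1\le\tau\le\sqrt r$ and $\nu\le n\le F$. Hence
\[
x=\Bigl\lceil\frac{\nu D}F\Bigr\rceil\le\frac{\nu K}{n-N}+\frac\nu F+1\le\frac{\tau r^2}{r-2}+2 .
\]
Enlarging $G_0$ if necessary, we obtain
\[
z:=\frac x{K-r}\le\frac{\tau r}{(r-1)(r-2)}+\frac2{r(r-1)}\le\frac{\tau+1}r\le\frac12 .
\]
Since $1-z\ge e^{-z-z^2}$ on $[0,\frac12]$ and $rz^2\le(2\tau)^2/r\le4$, it follows that
\[
F(1-z)^r\ge Fe^{-\tau-5}=Fr^5/G\ge n .
\]
Lemma~\ref{lem:random} gives $r$-element sets $E_g\subseteq B_g$ all of whose transversals have more than $\tau/\eps$ elements. Realize these sets by Lemma~\ref{lem:realize}. As $r\ge\eps|V|$, every $\eps$-net of the resulting family is such a transversal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $s=2t+2$. Apply Lemma~\ref{lem:netlower} with $\sigma=s$ and $q=1$. Then $G=\Lambda_s/s$ tends to infinity by~\eqref{eq:ds}, and $\lambda_s(N)/s=NG\ge r^4$ for small $\eps$. Together with Lemma~\ref{lem:netupper} this gives
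\[
\ln\Lambda_s-10\ln\ln\Lambda_s-O_s(1)\ \le\ \eps\,\net_s(\eps)\ \le\ \ln\Lambda_s+2\ln\ln\Lambda_s+O(1).
\]
Now substitute~\eqref{eq:ds}.
\end{proof}

When $s$ grows, the factor $s$ lost in $G=\Lambda_s/s$ may matter. The parameter $q$ recovers it.

\begin{proof}[Proof of Theorem~\ref{thm:nets}]
We have $\Lambda_s\ge\Lambda_4\to\infty$, so Lemma~\ref{lem:netupper} gives the upper bound uniformly in $s$.

For the lower bound, fix an integer $b\ge2$ and put $\delta=1/b$. It suffices to show that $\eps\,\net_s(\eps)\ge(1-\delta-o(1))\ln\Lambda_s$, where $o(1)$ may depend on $b$ but not on $s$. Let $\sigma_0=\lceil C_bN^{\delta}\rceil$, and recall that $\Lambda_s\le sN$. We distinguish three cases.

\emph{Case 1: $s<\sigma_0$.} We claim that $\Lambda_s\ge s^b$ when $N$ is large. Let $m=\lfloor(s/C_b)^b\rfloor$, so that $m\le N$. If $s$ exceeds a suitable constant $s_0(b)$, then $m\ge2$. Concatenating words on disjoint alphabets and using~\eqref{eq:wp}, we get
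\[
\lambda_s(N)\ge\lfloor N/m\rfloor\,\lambda_s(m)\ge c_b\,smN/2\ge s^bN .
\]
If $s\le s_0(b)$, the claim follows from $\Lambda_s\ge\Lambda_4\to\infty$.

Apply Lemma~\ref{lem:netlower} with $\sigma=s$ and $q=1$. By the claim, $G=\Lambda_s/s\ge\Lambda_s^{1-\delta}$, which tends to infinity. Also $\lambda_s(N)/s=NG\ge r^4$. The lemma gives the required bound.

\emph{Case 2: $s\ge\sigma_0$ and $\ln s\le\ln^2N$.} Take $\sigma=\sigma_0$ and $q=\lfloor(s/\sigma+1)/2\rfloor$. Then $(2q-1)\sigma\le s$ and $q\ge s/(4\sigma)$. By~\eqref{eq:wp},
\[
G\ge c_b\,qN=\Omega_b(sN^{1-\delta}),\qquad\text{so}\qquad\ln G\ge(1-\delta)\ln\Lambda_s-O_b(1).
\]
Moreover $G\le sN$, so $r=O(\ln^4N)$. Thus $\lambda_\sigma(N)\ge c_b\sigma N^2\ge\sigma r^4$ for large $N$, and Lemma~\ref{lem:netlower} applies again.

\emph{Case 3: $\ln s>\ln^2N$.} Now $\ln\Lambda_s\le(1+o(1))\ln s$, and a single repeated block suffices. Let $r=\lceil\ln^2s\rceil$, $n=\lfloor r/\eps\rfloor$ and $\nu=\lfloor(1-\delta)\eps^{-1}\ln s\rfloor$. In Lemma~\ref{lem:random} take $|V|=K=n$ and $F=D=s$, with all blocks equal to $V$. Then $x=\nu$. Since $n-r\ge(1-2\eps)r/\eps$, for small $\eps$ we have
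\[
z:=\frac{\nu}{n-r}\le\frac{(1-\delta/2)\ln s}{r}\le\frac12,\qquad rz^2\le1 .
\]
Therefore $F(1-z)^r\ge s^{\delta/2}/e$. This exceeds $n=O(N\ln^2s)$ for large $N$. Any sequence of only $s$ sets has order $s$, so Lemmas~\ref{lem:random} and~\ref{lem:realize} give $\net_s(\eps)>(1-\delta)\eps^{-1}\ln s$.
\end{proof}

\section{Colourings of small discrepancy}\label{sec:colour}

\begin{lemma}\label{lem:discupper}
Every $2k$-tangent family of $n$ convex sets has discrepancy $O(\Delta(n,k))$.
\end{lemma}

We follow the chaining method of Matou\v sek~\cite{Mat95}. It needs a covering bound in which the dependence on $k$ is exact, and the sweep provides one. Fix a sweep from Lemma~\ref{lem:sweep}. It has at most $kn(n-1)$ swaps, and hence at most $2kn^2$ distinct prefixes. The \emph{distance} between two sets is the size of their symmetric difference.

\begin{lemma}\label{lem:cover}
For every integer $1\le r\le n$ there is a collection of at most $2kn^2/r^2$ prefixes such that every prefix is within distance $4r$ of one of them.
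\end{lemma}

\begin{proof}
Divide the levels $1,\dots,r\lfloor n/r\rfloor$ into bands of $r$ consecutive levels. In each band choose a level $j$ that minimizes $T_j$. The chosen levels have at most $kn^2/r$ swaps in total. For each chosen $j$, record the $j$-prefix at the start of the sweep and after every $r$-th swap of level $j$. We record at most $n/r+kn^2/r^2\le2kn^2/r^2$ sets.

The size of any prefix differs by at most $2r$ from a chosen level $j$. So the prefix is within distance $2r$ of the $j$-prefix of the same order. That set is within distance $2r$ of a recorded one.
\end{proof}

We use the partial colouring theorem of Lovett and Meka~\cite{LM}, with its accuracy parameter sent to zero. It states the following. Let $x_0\in[-1,1]^n$, let $v_1,\dots,v_m\in\R^n$, and let $\beta_1,\dots,\beta_m\ge0$ satisfy $\sum_je^{-\beta_j^2/16}\le n/16$. Then some $x\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\langle x-x_0,v_j\rangle|\le\beta_j\|v_j\|_2$ for all $j$.

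\begin{proof}[Proof of Lemma~\ref{lem:discupper}]
Let $I=\lfloor\log_2n\rfloor$. Let $\mathcal N_0$ consist of all prefixes, let $\mathcal N_i$ for $1\le i\le I$ be given by Lemma~\ref{lem:cover} with $r=2^i$, and let $\mathcal N_{I+1}=\{\emptyset\}$. For $0\le i\le I$ and $S\in\mathcal N_i$, choose $S'\in\mathcal N_{i+1}$ within distance $2^{i+3}$ of $S$. Call $\mathbf 1_S-\mathbf 1_{S'}$ a \emph{link of scale $i$}. The indicator vector of any prefix is a sum of links, one of each scale.

Put $w_i=10\sqrt{kn}/2^i$. There are at most $2kn^2/4^i=nw_i^2/50$ links of scale $i$. Give them the threshold $\beta_i=0$ if $w_i\le1$, and $\beta_i=8\sqrt{\ln w_i}$ otherwise. The sum in the partial colouring theorem is at most
\[
\frac n{50}\Bigl(\sum_{w_i\le1}w_i^2+\sum_{w_i>1}w_i^{-2}\Bigr)\le\frac n{50}\cdot\frac83<\frac n{16}.
\]
So from any starting point $x_0$ we can fix half of the coordinates, while the sum over each realized subfamily changes by at most $\sum_{i=0}^I\beta_i2^{(i+3)/2}$. Only scales with $2^i\le\min\{n,10\sqrt{kn}\}$ contribute. If $i_0$ is the largest such scale, the change is
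\[
O\bigl(2^{i_0/2}\sqrt{1+\ln w_{i_0}}\bigr),\qquad\text{where } w_{i_0}\le2\max\{1,10\sqrt{k/n}\}.
\]
This is $O(\Delta(n,k))$.

Start from $x_0=0$ and repeat on the subfamily of unfixed coordinates, which is again $2k$-tangent. When only a bounded number of coordinates remain, round them arbitrarily. For $m\le n$ we have
\[
\Delta(m,k)\le\sqrt2\,(m/n)^{1/4}\Delta(n,k).
\]
This is clear for $k\le m$. For $k\ge n$ it follows from $1+\ln(n/m)\le2\sqrt{n/m}$, and for $m<k<n$ we combine these two cases. The errors of the rounds therefore sum to $O(\Delta(n,k))$.
\end{proof}

To pass to approximations we need two elementary facts about $\Delta$. Write $a=a(k,\eps)$ and $\rho(n)=\Delta(n,k)/n$ for real $n>0$. Then
\begin{equation}\label{eq:rho}
\sqrt n\,\rho(n)\text{ is nonincreasing},\qquad\eps/\sqrt2\le\rho(a)\le\eps .
\end{equation}
The first fact is immediate from the definition. If $k\le\eps^{-2}$, then $a\ge k$ and $\rho(a)=\eps$. Otherwise put $w=ek\eps^2$. Then $a\le k$ and $\rho(a)^2=\eps^2\ln(w/\ln w)/\ln w$, and we use $\sqrt w\le w/\ln w\le w$.

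\begin{lemma}\label{lem:approxupper}
For $0<\eps\le1/2$, every $2k$-tangent family has an $\eps$-approximation of size $O(a(k,\eps))$.
\end{lemma}

\begin{proof}
We use repeated halving~\cite{MWW}. Let $L$ be a large absolute constant, and suppose that the current family has $n\ge La$ members. By Lemma~\ref{lem:discupper} and~\eqref{eq:rho}, it has a colouring of discrepancy $D$ with $D/n=O(\eps\sqrt{a/n})$. In particular $D\le n/2$. The whole family is realized, so the larger colour class has at most $3n/4$ members. Passing to this class changes the relative size of each realized subfamily by at most $2D/n$.

Repeat until fewer than $La$ members remain. The errors are bounded by a geometric series with sum $O(\eps/\sqrt L)$, which is at most $\eps$ for large $L$.
\end{proof}

\section{Polygons of large discrepancy}\label{sec:polygons}

Both remaining lower bounds follow from one construction.

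\begin{lemma}\label{lem:polygons}
There is an absolute constant $c>0$ with the following property. For all $n,k\ge1$ there is a $2k$-tangent family of $n$ convex polygons, each with at most $k$ vertices, such that for every $y\in\R^n$ with sum zero some realized subfamily $S$ satisfies
\[
|y(S)|\ge c\,\min\{1,\Delta(n,k)/n\}\,\|y\|_1 .
\]
\end{lemma}

We prepare three ingredients. The first shows that polygons with $k$ vertices can imitate $k$ unrelated point configurations at once. It extends the construction of shattered families in~\cite{GIMS}. A \emph{lower halfplane} is a set $\{(u,v):ux+v\le z\}$ with $x,z\in\R$.

\begin{lemma}\label{lem:superpose}
Let $p_{g,a}$, for $g\in[k]$ and $a\in[n]$, be points in the plane, not necessarily distinct. There is a $2k$-tangent family of convex polygons $C_1,\dots,C_n$, each with at most $k$ vertices, in which $\{C_a:p_{g,a}\in h\}$ is realized for every $g$ and every lower halfplane $h$.
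\end{lemma}

\begin{proof}
Only finitely many subfamilies are required. For each of them fix $g$ and a lower halfplane $h$ with none of the points on its boundary. For small $\delta>0$, map $p_{g,a}=(u,v)$ to
\[
\tilde p_{g,a}=(2g+\delta u,\ -g^2-\delta gu+\delta^2v),
\]
and let $C_a$ be the convex hull of $\tilde p_{1,a},\dots,\tilde p_{k,a}$. If $h$ has parameters $(x,z)$, let $\tilde h$ be the lower halfplane with parameters
\[
(X,Z)=(g+\delta x,\ g^2+2g\delta x+\delta^2z).
\]
At the point $(U,V)=\tilde p_{g,a}$ we have $UX+V-Z=\delta^2(ux+v-z)$. At a point $\tilde p_{g',a}$ with $g'\ne g$, the expression $UX+V-Z$ tends to $-(g-g')^2$ as $\delta\to0$. So for small $\delta$, we have $C_a\subseteq\tilde h$ exactly when $p_{g,a}\in h$. Finally, perturb the family by Lemma~\ref{lem:examples}.
\end{proof}

The second ingredient is Alexander's inequality~\cite{Ale} for real weights. We include the short proof by Gaussian kernels, a standard tool for distance matrices (compare~\cite{Ball}).

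\begin{lemma}\label{lem:grid}
Let $x$ be a real function with sum zero on the grid $\{1,\dots,q\}^2$. Some lower halfplane $h$ satisfies $|x(h)|=\Omega(q^{-1/2}\|x\|_2)$.
\end{lemma}

\begin{proof}
Enclose the grid in a disk of radius $q$. Choose a random line meeting this disk from the motion-invariant measure, and let $h$ be the halfplane below it. By Crofton's formula the line separates grid points $p,p'$ with probability $|p-p'|/(\pi q)$. Since $x$ has sum zero, $x(h)^2=-x(h)\,x(\R^2\setminus h)$. Hence
\[
\mathbb E\,x(h)^2=-\frac1{2\pi q}\sum_{p,p'}x(p)x(p')\,|p-p'| .
\]
Substitute $|w|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\theta|w|^2})\theta^{-3/2}\,d\theta$, and use the zero sum once more. This gives
\[
\mathbb E\,x(h)^2=\frac1{4\pi^{3/2}q}\int_0^\infty Q(\theta)\,\theta^{-3/2}\,d\theta,\qquad Q(\theta)=\sum_{p,p'}x(p)x(p')e^{-\theta|p-p'|^2}.
\]
The Gaussian kernel is positive semidefinite, so $Q(\theta)\ge0$. For $\theta\ge3$ its off-diagonal row sums are at most $(\sum_{j\in\mathbb Z}e^{-3j^2})^2-1<\frac12$, so $Q(\theta)\ge\frac12\|x\|_2^2$. Therefore $\mathbb E\,x(h)^2=\Omega(\|x\|_2^2/q)$.
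\end{proof}

The third ingredient is a known embedding of $\ell_2$ into $\ell_1$ by sign vectors (compare~\cite{Sche}).

\begin{lemma}\label{lem:signs}
There is an absolute constant $L\ge1$ such that, for every $b\ge1$, some vectors $\xi_1,\dots,\xi_m\in\{-1,1\}^b$ with $m\le Lb$ satisfy $\frac1m\sum_g|\langle\xi_g,z\rangle|\ge\|z\|_2/32$ for all $z\in\R^b$.
\end{lemma}

\begin{proof}
Let $z$ be a unit vector and let $\xi$ be uniform in $\{-1,1\}^b$. The variable $\langle\xi,z\rangle$ is symmetric, with second moment $1$ and fourth moment at most $3$. By the Paley--Zygmund inequality, it is at least $\frac12$ with probability at least $\frac3{32}$. Halfspaces in $\R^b$ have VC-dimension $b+1$, so the cube has a $\frac1{32}$-approximation of size $O(b)$ with respect to them~\cite{LLS}. For every unit $z$, at least a $\frac1{16}$ fraction of its vectors satisfy $\langle\xi,z\rangle\ge\frac12$.
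\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:polygons}]
Let $L$ be the constant of Lemma~\ref{lem:signs}.

\emph{Case 1: $k\le2Ln$.} We combine grids with the classical Hadamard example of discrepancy theory (see~\cite{Spe}). Let $m$ be the largest power of two that is at most $\min\{k,n\}$, and let $H$ be a Hadamard matrix of order $m$, with rows $H_1,\dots,H_m$. Partition $[n]$ into at most $2n/m$ blocks of size at most $m$. Within each block, assign distinct columns of $H$ to the elements.

Row $g$ splits each block into two parts, according to the signs of its entries. This gives at most $4n/m$ parts. Place them at distinct points of a $q\times q$ grid with $q=\lceil2\sqrt{n/m}\,\rceil$, and let $p_{g,a}$ be the location of the part containing $a$. Apply Lemma~\ref{lem:superpose} to these $m\le k$ configurations.

Let $y$ have sum zero. Define $x_g$ on the grid by $x_g(p)=\sum_{a:\,p_{g,a}=p}y(a)$. Write $y_B$ for the restriction of $y$ to a block $B$, padded with zeros. Using $u^2+v^2\ge(u-v)^2/2$ and the orthogonality of $H$, we get
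\[
\sum_{g=1}^m\|x_g\|_2^2\ \ge\ \frac12\sum_B\sum_{g=1}^m\langle H_g,y_B\rangle^2\ =\ \frac m2\,\|y\|_2^2 .
\]
So $\|x_g\|_2^2\ge\|y\|_2^2/2$ for some $g$. Lemma~\ref{lem:grid} yields a realized $S$ with
\[
|y(S)|=\Omega\bigl((m/n)^{1/4}\|y\|_2\bigr)=\Omega\bigl(m^{1/4}n^{-3/4}\|y\|_1\bigr).
\]
In the present case $(mn)^{1/4}=\Omega(\Delta(n,k))$, which proves the claim.

\emph{Case 2: $k>2Ln$.} Let $d=\min\{n,\lfloor\log_2(k/(Ln))\rfloor\}$, so that $d\ge1$. Partition $[n]$ into $d$ blocks of size at most $b=\lceil n/d\rceil$, and identify each block with a subset of $[b]$. Take $\xi_1,\dots,\xi_m$ from Lemma~\ref{lem:signs}. For $g\in[m]$ and a choice $\omega$ of one sign per block, let $S_{g,\omega}$ contain the element $a$ of block $B$ exactly when $\omega_B\,\xi_g(a)=1$.

There are at most $Ln2^d\le k$ such sets. Each is cut out by a lower halfplane from a configuration with two distinct locations. So Lemma~\ref{lem:superpose} realizes all of them.

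If $y$ has sum zero, then $y(S_{g,\omega})=\frac12\sum_B\omega_B\langle\xi_g,y_B\rangle$. Maximize over $\omega$ and average over $g$. For some $g$ and $\omega$ we obtain
\[
y(S_{g,\omega})\ge\frac1{64}\sum_B\|y_B\|_2\ge\frac{\|y\|_1}{64\sqrt b}=\Omega\bigl(\sqrt{d/n}\,\|y\|_1\bigr).
\]
Since $d=\Omega(\min\{n,\ln(ek/n)\})$, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
The upper bound follows from Lemmas~\ref{lem:examples} and~\ref{lem:discupper} and the trivial bound $n$.

For the lower bound take the family of Lemma~\ref{lem:polygons}, and let $\chi$ be a colouring of discrepancy $D$. We may assume $D\le n/2$. The whole family is realized, so the mean $\bar\chi$ satisfies $|\bar\chi|\le D/n$. The vector $y=\chi-\bar\chi\mathbf 1$ has sum zero and $\|y\|_1\ge n/2$. Also $|y(S)|\le2D$ for every realized $S$. Hence $D\ge\frac c4\min\{n,\Delta(n,k)\}$.
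\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
The upper bound follows from Lemmas~\ref{lem:examples} and~\ref{lem:approxupper}.

For the lower bound we may assume that the constant $c$ of Lemma~\ref{lem:polygons} is at most $1$. Let $n=\lfloor c^2a/8\rfloor$ with $a=a(k,\eps)$. Since $a\ge\eps^{-4/3}$, we can choose $\eps_0<c$ so that $n\ge2$, and then $n=\Omega(a)$. By~\eqref{eq:rho}, $\rho(n)\ge\sqrt{a/n}\,\rho(a)\ge2\eps/c$. Thus $c\min\{1,\rho(n)\}>\eps$.

Take the family of Lemma~\ref{lem:polygons}. Let $w$ be any real weight function with sum $1$ that is supported on at most $n/2$ polygons. The vector $y=w-\frac1n\mathbf 1$ has sum zero, and its negative entries have total absolute value at least $\frac12$. So $\|y\|_1\ge1$, and some realized $S$ has $\bigl|w(S)-|S|/n\bigr|>\eps$. Taking $w$ uniform on its support shows that every $\eps$-approximation has more than $n/2$ members.
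\end{proof}

\section{Open questions}

For fixed even $s\ge4$, we have shown that $\eps\,\net_s(\eps)-\ln\Lambda_s$ lies between $-10\ln\ln\Lambda_s$ and $2\ln\ln\Lambda_s$, up to additive constants. We do not know the true second-order term, or even its sign.

The bodies in Lemma~\ref{lem:realize} have no fixed description complexity. Distinct ellipses form a $4$-tangent family, so they admit $\eps$-nets of size at most $(\ln2+o(1))\,\eps^{-1}\alpha(1/\eps)$. Can a family of ellipses attain this bound?

Finally, for fixed $k$ the extremal discrepancy has the same order for polygons as for points, and Theorem~\ref{thm:disc} shows how the constant grows with $k$. It would be interesting to determine this growth for convex polytopes with $k$ vertices in $\R^d$, $d\ge3$, where a single sweep no longer lists all realized subfamilies.

\end{document}
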